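# Delaunay-based derivative-free optimization: active constraints can force triangulations of maximal size

Claude

*Autonomous unpublished manuscript*

**Abstract**
The optimization algorithm Δ-DOGS(Ω) of Alimo, Beyhaghi and Bewley stores a Delaunay triangulation of its datapoints, and its authors identify the memory this requires as its main limitation. This paper determines the worst-case order of the number of simplices after $k$ iterations, in each fixed dimension $n\ge3$, when the search subproblems are solved exactly. Under the assumptions of the original convergence theorem, with the constant $K$ strictly above the curvature bound, the number is $O(k)$ if no constraint or bound is active at any global minimizer. With active constraints it can have order $k^{\lceil n/2\rceil}$, the largest possible for any triangulation. For every $K$, this order is attained (1) at all iterations on a fixed problem with $n$ quadratic constraints and a unique nondegenerate solution, with exact surrogates; (2) at any prescribed iteration on a suitable linear program with $2n$ constraints, with any interpolation that reproduces affine functions, including the splines of the original implementation; and (3) at all iterations on a fixed $C^\infty$ problem whose Hessians are arbitrarily small compared with $K$, with exact surrogates. The adaptive $K$ variant attains the same order at any prescribed iteration on a problem with constant objective, given exact surrogates and a target just below the optimal value.

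**Keywords** Response surface methods · Nonconvex constraints · Delaunay triangulations · Lower bounds

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s \mid c_\ell(x)\le0,\ \ell=1,\dots,m\},\qquad \Omega_s=[-1,1]^n, \tag{1}$$

where $f$ and the $c_\ell$ are twice differentiable and expensive to evaluate.

The algorithm Δ-DOGS(Ω) of [1], which extends the methods of [3,4], solves (1) by combining interpolants of $f$ and the $c_\ell$ with an uncertainty function defined on a Delaunay triangulation of the datapoints. Let $E^k$ be the number of $n$-simplices in this triangulation at iteration $k$. The algorithm stores these simplices, and it solves one nonlinear program for each of them. The conclusions of [1] single out the storage as the main limitation of the approach, but no bound on $E^k$ is given.

Two kinds of behavior are known for Delaunay triangulations of $N$ points. Throughout, put
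$$q=\lceil n/2\rceil .$$

The first is linear growth, which holds in expectation for uniform random points in a ball [7] and for the well-spaced sets used in mesh generation [12].

The second is growth of order $N^q$ [11,13]. It occurs for points on the moment curve, and for points on suitably placed skew segments [2,9]. Nothing larger is possible. Indeed, coning off the boundary of a triangulation gives a simplicial $n$-sphere with $N+1$ vertices. By the upper bound theorem [14], this sphere has no more facets than the cyclic $(n+1)$-polytope with $N+1$ vertices. Hence, for a fixed initialization,

$$E^k=O(k^q),\qquad\text{and}\qquad E^k\le(1+o(1))\,k^q/q!\quad\text{for odd } n. \tag{2}$$

These results do not say which behavior to expect of Δ-DOGS(Ω). Its datapoints are neither random nor freely chosen, and its search function favors points in large empty balls, as mesh generators do. Complexity analyses of related global methods, such as [15,16], count function evaluations. Other work uses Delaunay triangulations to propose evaluation points [10], or computes parts of them without forming the whole [5,6]. To our knowledge, neither an improvement of (2) nor a superlinear lower bound has been proved for the points that Δ-DOGS(Ω) generates.

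We show that both behaviors occur under the assumptions of [1]. If $K$ exceeds the curvature bound and no constraint or bound is active at a solution, then growth is linear (Theorem 1). With active constraints, (2) cannot be improved, even in its leading constant when $n$ is odd (Theorem 2). That example uses exact surrogates, and it uses the fact that the curvature assumption in [1] is one-sided. Neither feature is essential to the worst-case order: it is attained by a family of linear programs with the spline interpolation used in [1] (Theorem 3). With exact surrogates, it is also attained by one smooth problem with arbitrarily small Hessians (Theorem 4).

The extremal configurations are adapted from the classical ones cited above. Our contribution is to prove that the algorithm generates them by itself, starting from the vertices of the box, and that it cannot sustain superlinear growth when the constraints are inactive.

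Section 2 recalls the algorithm. Section 3 proves the linear bound, and Sect. 4 proves the lower bounds. Section 5 treats the adaptive $K$ variant, and Sect. 6 concludes.

## 2 Optimization algorithm

### 2.1 Preliminary definitions

**Definition 1** Let $S\subset\Omega_s$ be a finite set containing the vertices of $\Omega_s$. A ball is *empty* if its interior misses $S$. A triangulation of $S$ is *Delaunay* if the circumball of each simplex is empty. If the $i$th simplex has circumcenter $z_i$ and circumradius $R_i$, put $e_i(x)=R_i^2-\|x-z_i\|^2$. The *uncertainty function* $e$ equals $e_i$ on the $i$th simplex.

Thus $e(x)+\|x\|^2$ is the piecewise linear interpolant of $\|x\|^2$. The following properties are standard consequences of this lifting [8]. We write $\Omega_0=[-\frac12,\frac12]^n$.

**Property 1** *The value $e(x)$ is the maximum of $R^2-\|x-z\|^2$ over all empty balls, with center $z$ and radius $R$. Hence $e\ge e_i$, $e(x)\ge\operatorname{dist}(x,S)^2$, and $e$ does not increase when points are added to $S$.*

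Indeed, the affine function $\|x\|^2+R^2-\|x-z\|^2$ is at most $\|x\|^2$ on $S$, so it lies below the interpolant. A circumball gives equality.

**Property 2** *We have $0\le e\le n$, and $e$ is $3n$-Lipschitz on $\Omega_0$. On an edge $[x,x']$ of the triangulation, $e(x+u(x'-x))=u(1-u)\|x'-x\|^2$ for $0\le u\le1$.*

For the Lipschitz bound, note that $e(x)+\|x\|^2$ is convex by Property 1 and takes values in $[0,n]$. It is therefore $2n$-Lipschitz on $\Omega_0$.

**Property 3** *Suppose that a closed ball meets $S$ exactly in an affinely independent set $V$ on its boundary. Then $V$ spans a face of every Delaunay triangulation of $S$.*

To see this, consider the barycenter of $V$. By convexity, the interpolant there equals the affine function associated with the ball. The vertices of the smallest face containing the barycenter must then lie on the ball, and affine independence forces them to be all of $V$.

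### 2.2 Feasible constraint projections

**Definition 2** Fix $r\in(1,\infty]$. The *feasible constraint projection* of a point $x$ is obtained as follows. As long as some facet $H$ of $\Omega_s$ not containing $x$ satisfies
$$\|x-z\|>r\operatorname{dist}(x,H)\quad\text{for all } z\in S\cap H,$$
replace $x$ by its orthogonal projection onto such a facet. A coordinate already at a bound is not moved again.

The last convention ensures termination. It is automatic for the value $r=2$ of [1] when $n\le13$. The choice $r=\infty$ omits the projection.

**Property 4** *Let $x'$ be the feasible constraint projection of $\hat x$.*

*(a) If $z\in S$ lies in the smallest face of $\Omega_s$ containing $x'$, then $\|x'-z\|\ge(1-r^{-2})^{n/2}\|\hat x-z\|$.*

*(b) If $\hat x\in\Omega_0$ and $x'\ne\hat x$, then $x'$ lies in a facet $H$ with $\operatorname{dist}(x',S\cap H)\ge\frac12\sqrt{r^2-1}$.*

In one pass, the squared distance to $z\in S\cap H$ becomes $\|x-z\|^2-\operatorname{dist}(x,H)^2$. This exceeds both $(1-r^{-2})\|x-z\|^2$ and $(r^2-1)\operatorname{dist}(x,H)^2$. Applying the first bound to every pass gives (a), and applying the second to the last pass gives (b).

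### 2.3 The constant $K$ algorithm

**Algorithm 1** (Algorithm 2 of [1]) Fix $K>0$ and a finite set $S^0$ containing the vertices of $\Omega_s$. For $k=0,1,\dots$:

1. Form interpolants $p^k$ of $f$ and $g^k_\ell$ of $c_\ell$ on $S^k$.
2. Form a Delaunay triangulation $\Delta^k$ of $S^k$, with uncertainty function $e^k$.
3. Let $\hat x_k$ be a global solution of
$$\min_{x\in\Omega_s}\ s^k(x)=p^k(x)-Ke^k(x)\quad\text{subject to}\quad g_\ell^k(x)\le Ke^k(x)\ \text{ for all }\ell. \tag{3}$$
4. Let $x_k$ be the feasible constraint projection of $\hat x_k$, and put $S^{k+1}=S^k\cup\{x_k\}$.

As in [1], no stopping rule is imposed. We call the surrogates *exact* if $p^k=f$ and $g_\ell^k=c_\ell$ for all $k$ and $\ell$. The convergence theorem of [1] uses the following assumptions, with $K\ge\hat K\ge0$.

**Assumption 1** The functions $f,c_\ell,p^k,g_\ell^k$ have a common Lipschitz constant $\bar L$.

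**Assumption 2** These functions, and the differences $f-p^k$ and $c_\ell-g_\ell^k$, have Hessians bounded above by $2\hat KI$.

**Assumption 3** The feasible domain $\Omega$ is nonempty.

On the $i$th simplex, $p^k-f-\hat Ke_i^k$ is convex and vanishes at the vertices. The same holds for the constraints. Therefore

$$p^k\le f+\hat Ke^k,\qquad g_\ell^k\le c_\ell+\hat Ke^k. \tag{4}$$

In particular, every point of $\Omega$ is feasible for (3).

## 3 The case of inactive constraints

In this section, Assumptions 1–3 hold and $K>\hat K$. We suppose that every global minimizer lies in the interior of $\Omega_s$ and satisfies all the constraints strictly. Constants may depend on the problem, on $S^0$, and on $K,\hat K,\bar L,r$, but not on $k$.

Normalize the optimal value to zero, and let $X^*$ be the set of global minimizers. Choose $d>0$ so that the closed $2d$-neighborhood of $X^*$ in $\mathbb R^n$ lies in $\Omega$. Call a datapoint *near* if its distance to $X^*$ is less than $d$, and *far* otherwise. By (4),
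$$\beta_k:=-s^k(\hat x_k)\ge0 .$$

**Lemma 1** *The number of far datapoints is bounded independently of $k$.*

*Proof* Let $F$ be the smallest face of $\Omega_s$ containing $\hat x_k$. Let $e_i$ belong to a simplex of $\Delta^k$ containing $\hat x_k$.

The component of $K\nabla e_i(\hat x_k)$ parallel to $F$ has norm at most $\bar L$. Otherwise, a small step along that component would decrease $p^k-Ke_i$ and every $g_\ell^k-Ke_i$. Since $e^k\ge e_i$, this would contradict the optimality of $\hat x_k$.

Let $z\in S^k\cap F$ and $\delta=\|z-\hat x_k\|$. From $e_i(z)\le0$ we obtain $Ke^k(\hat x_k)\le\bar L\delta+K\delta^2$. The values $p^k(\hat x_k)$ and $g_\ell^k(\hat x_k)$ are all at most $Ke^k(\hat x_k)$. Interpolation at $z$ therefore gives
$$\max\{f(z),c_1(z),\dots,c_m(z)\}\le2\bar L\delta+K\delta^2 .$$
The left side is positive off $X^*$, so by compactness it has a positive lower bound for far $z$. Thus $\delta$ has a positive lower bound for such $z$.

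By Property 4(a), the far datapoints outside $S^0$ in the relative interior of any one face of $\Omega_s$ are uniformly separated. There are $3^n$ faces, including $\Omega_s$ itself, and the claim follows. □

**Lemma 2** *Fix $k$, and put $h(x)=(f(x)+\min_{j\le k}\beta_j)^{1/2}$ for near datapoints $x$.*

*(a) Distinct near points $x,x'\in S^k\setminus S^0$ satisfy $\|x-x'\|\ge\min\{h(x),h(x')\}/(K+\hat K)^{1/2}$.*

*(b) Every edge of $\Delta^k$ at a near point $x$ has length at most $Ch(x)$.*

*Proof* (a) Let $x'=x_j$ be the later of the two points. It is interior, so $x_j=\hat x_j$, and a neighborhood of it is feasible for (3). Take a simplex of $\Delta^j$ containing $x_j$. Then $x_j$ is a local minimizer of the corresponding function $p^j-Ke_i^j$, whose Hessian is at most $2(K+\hat K)I$. Since $e_i^j(x)\le0$,
$$f(x)\le p^j(x)-Ke_i^j(x)\le-\beta_j+(K+\hat K)\|x-x_j\|^2 .$$

(b) Fix $u\in(0,1)$ so small that $2\sqrt n\,u\le d$ and $(K-\hat K)(1-u)>2\hat Ku$. Let $[x,x']$ be an edge of length $D$, and put $v=u(x'-x)$. Both $x+v$ and $x-v$ lie in $\Omega$. Hence $f(x-v)\ge0$, and Assumption 2 gives
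$$f(x+v)\le2f(x)+2\hat Ku^2D^2 .$$
For each $j\le k$, the point $x+v$ is feasible for (3) at iteration $j$. By (4) and Properties 1 and 2,
$$-\beta_j\le s^j(x+v)\le f(x+v)-(K-\hat K)u(1-u)D^2 .$$
Combining these inequalities gives $u[(K-\hat K)(1-u)-2\hat Ku]D^2\le2h(x)^2$. □

**Theorem 1** *Let Assumptions 1–3 hold with $K>\hat K$. If every global minimizer of (1) is interior to $\Omega_s$ and satisfies all the constraints strictly, then Algorithm 1 has $E^k=O(k)$.*

*Proof* We use a packing argument of the kind used for well-spaced meshes [12]. Order the near points of $S^k\setminus S^0$ by increasing $h$, and place the remaining datapoints last. By Lemma 1, the latter are bounded in number.

Let $x$ be a point of the first group. By Lemma 2, its later neighbors in that group lie within $Ch(x)$ of $x$, and are separated by at least $h(x)/(K+\hat K)^{1/2}$. Their number is therefore bounded.

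Thus every vertex has a bounded number of later neighbors. A simplex is determined by its first vertex and $n$ later neighbors of that vertex, so $E^k=O(|S^k|)$. □

## 4 The case of active constraints

From now on $n\ge3$. The set $S^0$ consists of the vertices of $\Omega_s$, possibly with further boundary points. The values of $K$ and $r$ are arbitrary, as are the choices made in the projection and the choice of Delaunay triangulation. Unless stated otherwise, $b$ and $C$ denote positive constants depending only on $n$ and $r$.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $c=\max_\ell c_\ell$. Every problem in this section has objective $f=Lt$.

### 4.1 Confining the datapoints to a curve

**Definition 3** A *valley* of $c$ is a curve $\Gamma(t)=(t,\gamma(t))$, defined on an interval $I=[t_-,t_+]\subset[-\frac12,\frac12]$, with $\|\gamma\|\le\frac16$. We require that $\Gamma$ and $\varphi(t)=c(\Gamma(t))/K$ are $\Lambda$-Lipschitz for some $\Lambda\ge1$, and that:

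- (V1) $c(t,y)>nK$ whenever $t\le t_-$;
- (V2) $c(t,y)\ge K\varphi(t)+6nK\|y-\gamma(t)\|$ whenever $t\in I$;
- (V3) $\varphi\ge-n$ on $I$, and there is $t^*\in(t_-,t_+)$ with $\varphi>0$ on $[t_-,t^*)$ and $\varphi(t^*)=0$.

For $L>0$, the point $\Gamma(t^*)$ is then the unique solution of (1).

**Lemma 3** *Suppose that $c$ has a valley, that the surrogates are exact, and that*
$$L>K\max\{7n\Lambda,\ n/(t_+-t^*)\}. \tag{5}$$

*(a) We have $\hat x_k=\Gamma(t_k)$, where $t_k$ is nondecreasing and $t_k<t^*$. At most $C$ iterations have $x_k\ne\hat x_k$. Every other iteration adds a new point of $\Gamma$.*

*(b) If $\Gamma(t)$ and $\Gamma(t')$ are datapoints with $t<t'$, then $t'-t\ge\varphi(t')/(3n\Lambda)$.*

*(c) Suppose that $t\in I$, $t<t_k$, $\varphi(t)\le1/(16\Lambda^2)$, and $t-4\varphi(t)\in I$. Then $S^k$ contains a point $\Gamma(t')$ with $t-4\varphi(t)<t'\le t$.*

*Proof* (a) Put $D(t)=e^k(\Gamma(t))-\varphi(t)$. By Property 2, $D$ is $(3n+1)\Lambda$-Lipschitz, with $D(t_-)<0\le D(t^*)$. Let $t_k$ be its first zero. Then $\Gamma(t_k)$ is feasible for (3), and $s^k(\Gamma(t_k))\le Lt^*$.

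Let $x=(t,y)$ be any feasible point of (3), so that $c(x)\le Ke^k(x)\le nK$. If $t>t_+$, then (5) gives $s^k(x)\ge Lt-nK>Lt^*$.

Otherwise $t\in I$, by (V1). Put $\delta=\|y-\gamma(t)\|$. By (V2) and (V3), $\delta\le\frac13$, so $x\in\Omega_0$. Hence
$$D(t)\ge e^k(x)-3n\delta-\varphi(t)\ge3n\delta .$$
It follows that $t\ge t_k$ and $3n\delta\le(3n+1)\Lambda(t-t_k)$. Consequently,
$$e^k(x)-e^k(\Gamma(t_k))\le3n\delta+3n\Lambda(t-t_k)\le7n\Lambda(t-t_k).$$
By (5), $s^k(x)>s^k(\Gamma(t_k))$ unless $t=t_k$, in which case $\delta=0$. Thus $\Gamma(t_k)$ is the unique solution of (3).

The sequence $t_k$ is nondecreasing because $e^k$ is nonincreasing. Equality $t_k=t^*$ would require $\Gamma(t^*)\in S^k$, which is excluded by induction. Hence $e^k(\hat x_k)=\varphi(t_k)>0$, and $\hat x_k\notin S^k$. Property 4(b) and packing in each facet bound the number of projected iterations.

(b) When $\Gamma(t')$ is added, the uncertainty is zero at $\Gamma(t)$ and equals $\varphi(t')$ at $\Gamma(t')$. Apply Property 2.

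(c) Let $j\le k$ be the first index with $t_j>t$, and put $\tau=4\varphi(t)$. If the claim fails, every interior point of $S^j$ has first coordinate at most $t-\tau$. The ball of radius $\frac14$ centered at $\Gamma(t-\tau)+(\frac14,0)$ is then empty. By Property 1,
$$e^j(\Gamma(t))\ge\tau/2-\Lambda^2\tau^2\ge\tau/4=\varphi(t).$$
This contradicts $t_j>t$. □

To construct valleys, put $A=6n^3$ and define, for $d\in\mathbb R^{n-1}$,

$$\omega(d)=\sum_{j=1}^{n-1}d_j+n\max\{0,-d_1,\dots,-d_{n-1}\}\ \ge\ \|d\|_\infty . \tag{6}$$

For the inequality, let $d^+$ and $d^-$ be the largest positive and negative parts of the coordinates. The sum is at least $d^+-(n-1)d^-$, so $\omega(d)\ge d^++d^-$.

### 4.2 A nondegenerate problem with quadratic constraints

The next lemma is the classical moment curve construction, scaled so that boundary datapoints do not interfere.

**Lemma 4** *There is $\rho=\rho(n)\in(0,1/(6\sqrt n)]$ with the following property. Suppose that the interior datapoints are $M$ distinct points of the arc*
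$$\{\rho(\sigma,\sigma^2,\dots,\sigma^n)\mid -1\le\sigma\le1\}. \tag{7}$$
*Then any $q$ disjoint pairs of consecutive points satisfy the hypothesis of Property 3, with a ball contained in $\Omega_0$. For $M\ge 2q$, this gives $\binom{M-q}{q}$ faces of dimension $2q-1$.*

*Proof* Let $\sigma_1,\dots,\sigma_{2q}$ be the chosen parameters. The points are affinely independent by the Vandermonde determinant, since $2q\le n+1$.

Put $P(\sigma)=\sum_{j=1}^n\sigma^{2j}$, and let $H(\sigma)=\sum_jH_j\sigma^j$ be its interpolant of degree at most $2q-1$ at these parameters. Since $P^{(2q)}\ge(2q)!$ everywhere, the interpolation remainder formula gives
$$P(\sigma)-H(\sigma)=Q(\sigma)\prod_{i=1}^{2q}(\sigma-\sigma_i),\qquad Q\ge1 .$$
The product is positive at every other interior datapoint, because the pairs are consecutive.

On the arc, the function $\|x\|^2-\rho^2H_0-\rho\sum_{j\ge1}H_jx_j$ equals $\rho^2(P-H)$. The set where this function is nonpositive is the required ball. The $H_j$ are bounded in terms of $n$, by Newton's interpolation formula. The ball therefore lies within $C\rho$ of the origin, and it suffices to take $\rho$ small. □

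**Problem A.** Writing $x=(x_1,\dots,x_n)$ with $x_1=t$, put $d_j(x)=x_{j+1}-tx_j/\rho$ for $1\le j<n$, and $d_n=0$. For a large constant $B$, the constraints are

$$c_\ell(x)=K\Big[-B(2t+t^2)+A\Big(\sum_{j=1}^{n-1}d_j(x)-n\,d_\ell(x)\Big)\Big],\qquad \ell=1,\dots,n. \tag{A}$$

**Theorem 2** *For every $\kappa\in(0,1)$, the constants $B$ and $L$ can be chosen so that the following hold.*

*(a) Problem A has a unique solution. At it, the constraint gradients are linearly independent and all Lagrange multipliers are positive.*

*(b) With exact surrogates, Assumptions 1–3 hold with $\hat K=\kappa K$, and Algorithm 1 has $E^k=\Theta(k^q)$. If $n$ is odd, then $E^k=(1+o(1))k^q/q!$.*

*Proof* We have $c=K[\varphi(t)+A\omega(d_1,\dots,d_{n-1})]$, where $\varphi(t)=-B(2t+t^2)$. Take $B\ge2n/\rho$, $I=[-2n/B,\ n/(3B)]$ and $t^*=0$. Let $\Gamma$ be the arc (7), with $\sigma=t/\rho$.

Conditions (V1) and (V3) hold because $\varphi(t)\ge B|t|$ on $[-1,0]$ and $\varphi(t)\ge-3Bt$ on $[0,1]$. For (V2), the differences $\epsilon_j=x_j-\rho\sigma^j$ satisfy $\epsilon_1=0$ and $\epsilon_{j+1}=d_j+\sigma\epsilon_j$. Since $|\sigma|\le1$ on $I$, we get $\|y-\gamma(t)\|\le n^2\|d\|_\infty$. Now (V2) follows from (6).

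The quadratic part of $c_\ell/K$ is at most
$$-Bt^2+(2nA/\rho)|t|\,\|x\|\le\frac{n^2A^2}{\rho^2B}\|x\|^2 .$$
Increase $B$ until the last coefficient is at most $\kappa$. This gives Assumption 2, and Assumptions 1 and 3 are immediate. Then choose $L$ to satisfy (5).

The unique solution is the origin. There, the differences $\nabla c_\ell-\nabla c_n$ span the $y$-directions, and $\sum_\ell\nabla c_\ell=(-2nBK,0)$. This proves (a).

By Lemma 3(a), the interior points of $S^k$ are $M\ge k-C$ points of the arc. Lemma 4 gives $(1+o(1))k^q/q!$ faces of dimension $2q-1$. For odd $n$ these are $n$-simplices. For even $n$, each $n$-simplex contains at most $n+1$ of them. Together with (2), this proves (b). □

**Remark 1** The surrogates for Problem A are exact for any interpolation method that reproduces quadratics, provided that $S^0$ determines a quadratic uniquely. The boundary set $S^0=\{-1,0,1\}^n\setminus\{0\}$ does so.

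### 4.3 Polygonal valleys

Problem A bends its valley by means of large negative curvature, which Assumption 2 permits. We now bend the valley by changing which constraints attain the maximum in $c$. This requires no curvature.

Let $\eta$, $u_1,\dots,u_{n-1}$ and $\zeta_1,\dots,\zeta_J$ be functions of $t$. Consider the $2n-1+J$ constraints

$$KA\Big(\eta+\sum_{j=1}^{n-1}y_j+nv\Big)\le0,\qquad v\in\{0,\zeta_1,\dots,\zeta_J\}\cup\{-y_j,\ u_j-y_j\mid 1\le j<n\}. \tag{8}$$

Write $a_+=\max\{a,0\}$, and put

$$\zeta=\max\{0,\zeta_1,\dots,\zeta_J\},\qquad\gamma_j=(u_j)_+-\zeta,\qquad\varphi=A\Big(\eta+\zeta+\sum_j(u_j)_+\Big). \tag{9}$$

With $d=y-\gamma(t)$, the largest $v$ in (8) is $\zeta+\max\{0,-d_1,\dots,-d_{n-1}\}$. Therefore $c=K[\varphi+A\omega(d)]$, and (V2) holds by (6).

We place the bends at the first $n-1$ terms $\xi_1,\dots,\xi_{n-1}$ of the sequence $3,4,7,8,11,12,\dots$. None of them is interior to any of the intervals
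$$I_i=[4i,4i+3],\qquad i=0,\dots,q-1,$$
and all of them are at most $4q-1$. The following lemma adapts the skew segment construction to a curve that is almost straight.

**Lemma 5** *There are $\theta_0,C_1>0$, depending only on $n$, with the following property. Let $0<\theta\le\theta_0$, $\lambda>0$ and $w=\theta\lambda$. Suppose that each datapoint within distance $C_1\lambda/\theta$ of $(a,0)$ has the form*
$$t=a+\lambda\sigma,\qquad y_j=w(\sigma-\xi_j)_+-\zeta\quad(1\le j<n),$$
*where $\zeta\ge0$ may depend on the point, and $\zeta=0$ if $0\le\sigma\le4q-1$. If each interval $[4i+1,4i+2]$, $0\le i<q$, contains the parameters $\sigma$ of at least $M+1$ such points, then every Delaunay triangulation has at least $M^q/(n+1)$ simplices.*

*Proof* Choose consecutive parameters $\sigma_i<\sigma_i'$ in each interval $[4i+1,4i+2]$. There are at least $M^q$ choices. We show that each choice satisfies the hypothesis of Property 3.

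Put
$$P(\sigma)=\sigma^2+\theta^2\sum_j(\sigma-\xi_j)_+^2 .$$
For small $\theta$, this is a convex piecewise quadratic function with leading coefficients in $[1,2]$.

Define a continuous piecewise linear function $H$ as follows. On $I_i$, it is the affine function that agrees with $P$ at $\sigma_i$ and $\sigma_i'$. It is affine between successive intervals $I_i$, and its first and last pieces are extended indefinitely. Its breakpoints are among $\xi_1,\dots,\xi_{2q-2}$, so
$$H(\sigma)=\alpha+\alpha'\sigma+\sum_j\mu_j(\sigma-\xi_j)_+ .$$
The coefficients are bounded in terms of $n$. The sum $\sum_j\mu_j$ is the last slope of $H$ minus the first, which is positive by convexity of $P$.

On $I_i$, the difference $P-H$ equals $(\sigma-\sigma_i)(\sigma-\sigma_i')$ times a number in $[1,2]$. It is thus positive at the other datapoints in $I_i$, and at least $1$ at both ends of $I_i$. On the unit interval between $I_i$ and $I_{i+1}$, it is consequently at least $1-\frac24>0$.

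For $\sigma\le0$ we have $\sigma^2-H(\sigma)=(\sigma-\sigma_0)(\sigma-\sigma_0')>0$. For $\sigma\ge4q-1$ and small $\theta$,
$$\sigma^2-H(\sigma)\ge(\sigma-4q+2)^2-C\theta^2\sigma>0 .$$

Now consider the ball $\{\Phi\le0\}$, where
$$\Phi(t,y)=(t-a)^2+\|y\|^2-\lambda^2\Big(\alpha+\alpha'\frac{t-a}{\lambda}+\frac1w\sum_j\mu_jy_j\Big).$$
Since $\lambda^2/w=\lambda/\theta$, it lies within $C_1\lambda/\theta$ of $(a,0)$ for a suitable $C_1$. At the datapoints in this region with $0\le\sigma\le4q-1$, we have $\Phi=\lambda^2(P-H)$. At the others,
$$\Phi\ge\lambda^2\Big(\sigma^2-H(\sigma)+\frac{\zeta}{w}\sum_j\mu_j\Big)>0 .$$
Hence the ball meets the dataset exactly in the $2q$ chosen points, which lie on its boundary.

The construction of $H$ works for arbitrary prescribed values at these points. Such values are therefore always taken by an affine function of $x$, so the points are affinely independent. Property 3 gives $M^q$ faces of dimension $n$ or $n-1$, and the lemma follows. □

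### 4.4 Linear programs

**Problem B.** Fix $\delta=\delta(n)\in(0,1)$ with $C_1\delta<\frac12$. For small $\theta>0$, put $\lambda=\delta\theta$ and $w=\delta\theta^2$. Use the constraints (8) with $J=1$ and

$$u_j=\theta t-\xi_jw,\qquad\zeta_1=-\frac{t}{3n},\qquad\eta=n(4qw-\theta t). \tag{B}$$

**Theorem 3** *For every $N\ge1$ there is a problem (1) with a linear objective and $2n$ affine constraints such that Algorithm 1, with any interpolation method that reproduces affine functions, has*
$$E^N\ge b\,N^q .$$
*The problem has a unique solution and a strictly feasible point. Assumptions 1–3 hold with $\hat K=0$ and $\bar L\le CK$.*

*Proof* We may assume that $N$ is large, by decreasing $b$. All functions in Problem B are affine, so the surrogates are exact.

We first check that (9) defines a valley on $I=[-\frac12,\frac12]$. For $t\le0$, we have $\gamma_j=t/(3n)$ and

$$\varphi(t)\ge A\big(4qnw+|t|/(3n)\big). \tag{10}$$

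This gives (V1). For $t=\lambda\sigma\ge0$,

$$\varphi(t)=Aw\Big(n(4q-\sigma)+\sum_j(\sigma-\xi_j)_+\Big). \tag{11}$$

The expression in parentheses has slope between $-n$ and $-1$. Its zero lies in $(4q,4qn]$. For small $\theta$ we therefore have $t^*\le\frac14$, $\varphi\ge-n$ and $\|\gamma\|\le\frac16$ on $I$.

The constant $\Lambda$ depends only on $n$, so (5) holds with $L=CK$. The solution is unique, and $\Gamma(t)$ is strictly feasible for $t^*<t\le\frac12$.

We next count datapoints, using Lemma 3(b). By (10), the quantity $w+|t|$ decreases by a fixed factor between successive datapoints on the curve with $t\le0$. There are thus $O(\log(1/w))$ of them.

On $[0,(4q-1)\lambda]$, equation (11) gives $nAw\le\varphi\le4qnAw$. This interval therefore contains $O(\lambda/w)=O(1/\theta)$ datapoints on the curve. Including the projected iterations, it follows that $t_k>(4q-1)\lambda$ whenever $k\ge C_2/\theta$, for some $C_2=C_2(n,r)$. Take $\theta=C_2/N$.

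By Lemma 3(c), each interval $[(4i+1)\lambda,(4i+2)\lambda]$ then contains the first coordinates of at least $b\lambda/w=b/\theta$ points of $S^N$ on the curve. Since $C_1\lambda/\theta<\frac12$, Lemma 5 applies with $a=0$ and gives the result. □

**Remark 2** Polyharmonic splines with an affine polynomial part reproduce affine functions. Theorem 3 thus applies with the interpolation, initialization and projection of [1]. It does not rely on exponentially small distances: by Lemma 3(b), the datapoints that span the counted faces are at least $bN^{-2}$ apart.

### 4.5 A single smooth problem with small Hessians

We now repeat the polygonal piece at a sequence of locations approaching the solution.

**Problem C.** For integers $i\ge i_0$, put
$$a_i=-\frac1i,\qquad h_i=\frac1{8i^2},\qquad\theta_i=2^{-i},\qquad\lambda_i=\theta_i^2,\qquad w_i=\theta_i^3,\qquad\nu_i=i\theta_i .$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. The functions $\chi_i(t)=\chi((t-a_i)/h_i)$ have disjoint supports. Let $\psi(t)=\kappa_0\exp(-|t|^{-1/2})$, with $\kappa_0>0$ and $\psi(0)=0$. Use (8) with $J=3$ and

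$$\begin{aligned}
u_j&=\sum_i\chi_i\,[\theta_i(t-a_i)-\xi_jw_i], &\qquad \zeta_1&=\sum_i\chi_i\,\nu_i(a_i-t),\\
\zeta_2&=\sum_i\chi_i\,\nu_i(t-a_i-4q\lambda_i), & \zeta_3&=-\frac{t+1/4}{3n}.
\end{aligned}\tag{C}$$

Finally, put $\eta=\sum_i\chi_iw_i+(1-\sum_i\chi_i)\psi$ for $t<0$, and $\eta=-\psi$ for $t\ge0$.

**Theorem 4** *For every $\kappa\in(0,1)$, the constants $i_0$, $\kappa_0$ and $L$ can be chosen so that the $2n+2$ constraints of Problem C are $C^\infty$ and satisfy $\|\nabla^2c_\ell\|\le2\kappa K$. The problem has a unique solution, and Algorithm 1 with exact surrogates has $E^k=\Theta(k^q)$.*

*Proof* Constants in this proof may also depend on $\kappa$.

Every derivative of the $i$th summand in these formulas is bounded by a power of $i$ times $e^{-\sqrt i/2}$, up to a constant. The sums are therefore smooth, with all derivatives vanishing at zero. For large $i_0$ and small $\kappa_0$, the functions $u_j,\zeta_1,\zeta_2,\eta$ have arbitrarily small $C^2$ norms. This gives the Hessian bound.

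These choices also make (9) a valley on $[-\frac12,\frac12]$, with $t^*=0$. In particular, $\eta>0$ for $t<0$, and (V1) follows from $A\zeta_3\ge n^2/2>n$ for $t\le-\frac12$. Choose $L$ to satisfy (5).

Put $U_i=[a_i-h_i,a_i+h_i]$ and $W_i=[a_i,a_i+4q\lambda_i]$. We take $i_0$ large enough that $4q\lambda_i\le h_i/2$ and $\zeta_3<0$ on $U_i$. By Lemma 3(b), an interval of length $D$ on which $\varphi\ge\varphi_0>0$ contains at most $1+CD/\varphi_0$ datapoints on the curve. We apply this in three regions.

- On $W_i$, we have $Aw_i\le\varphi\le Cw_i$. The count is $O(\lambda_i/w_i)=O(2^i)$.
- On $U_i\setminus W_i$, we have $\varphi\ge A(w_i+\nu_i\operatorname{dist}(t,W_i))$. Split this set into $O(i)$ intervals, on each of which this lower bound varies by a factor of at most two. Each contributes $O(1/\nu_i)$, for a total of $O(2^i)$.
- Between $U_i$ and $U_{i+1}$, we have $\psi\ge b\nu_ih_i$. Also $\zeta\ge\chi_l\nu_lh_l/2$ there, for $l=i,i+1$. Hence $\varphi\ge b\nu_ih_i$. The interval has length $O(h_i)$, so the count is $O(1/\nu_i)$.

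The part of the curve before $U_{i_0}$ contributes a bounded number of points. Summing, we find that $t_k$ lies beyond $W_i$ whenever $k\ge C_32^i$, for a constant $C_3$.

Given a large $k$, take the largest such $i$. By Lemma 3(c), each of the $q$ intervals required in Lemma 5 contains at least $b2^i$ datapoints. Moreover, $C_1\lambda_i/\theta_i=C_12^{-i}<h_i$. Lemma 5 therefore applies at $a=a_i$, and gives $E^k\ge b2^{iq}$. Since $k<C_32^{i+1}$, this and (2) complete the proof. □

## 5 Adaptive $K$ algorithm

Algorithm 4 of [1] uses a target value $y_0$. It replaces (3) by the minimization over $\Omega_s\setminus S^k$ of

$$s_a^k(x)=\frac{\max\{p^k(x)-y_0,\ g_1^k(x),\dots,g_m^k(x)\}}{e^k(x)}. \tag{12}$$

It has a separate rule for the case in which the numerator takes a nonpositive value. That case does not arise below.

**Problem D.** Let $f=0$. With $d_j$ as in Problem A, impose the $2n$ constraints $\pm d_j(x)\le0$ for $1\le j<n$, and $\pm t-\rho\le0$. The feasible domain is the arc (7).

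**Theorem 5** *For every $N\ge1$ there is $\varepsilon_N>0$ such that the adaptive $K$ algorithm, applied to Problem D with exact surrogates and any target $y_0\in(-\varepsilon_N,0)$, has $E^N\ge b\,N^q$.*

*Proof* Put $\varepsilon=-y_0$ and $e_N=(\rho/(N+1))^2$. At any iteration $k<N$, some point of the arc is at distance at least $\rho/(N+1)$ from $S^k$, as is seen by considering first coordinates. At that point, $s_a^k\le\varepsilon/e_N$.

The numerator of (12) is $\max\{\varepsilon,c(x)\}$. Hence
$$e^k(\hat x_k)\ge e_N,\qquad c(\hat x_k)\le n\varepsilon/e_N .$$
As $\varepsilon\to0$, the points $\hat x_k$ thus approach the arc uniformly, and eventually lie in $\Omega_0$. By Property 2, the interior datapoints are at least $e_N/(3n)$ apart. By Property 4(b), there are $M\ge N-C$ of them in $S^N$.

Along any sequence of runs with $\varepsilon\to0$, pass to a subsequence on which $M$ is constant and these points converge. Their limits are distinct points of the arc, to which Lemma 4 applies.

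Each ball in that lemma passes through affinely independent points, strictly excludes the other limit points, and stays away from the boundary of $\Omega_s$. A small perturbation of the ball therefore has the same properties for the actual datapoints. All $\binom{M-q}{q}$ faces are present sufficiently far along the subsequence. Since the sequence of runs was arbitrary, the claim follows for large $N$, and then for all $N$ by decreasing $b$. □

## 6 Conclusions

In each dimension $n\ge3$, the worst-case size of the triangulation built by Δ-DOGS(Ω) has order $k^{\lceil n/2\rceil}$. For the constant $K$ algorithm, this worst case already occurs among linear programs, with the interpolation used in [1]. With exact surrogates, it persists through the entire run on a fixed nondegenerate problem. By contrast, under the assumptions of [1] with $K>\hat K$, growth is linear whenever no constraint or bound is active at a solution.

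The lower bounds apply to any implementation that stores or enumerates the Delaunay simplices. They do not exclude an implementation that solves (3) without doing so, for instance by locating individual simplices as in [6].

Two questions remain. Our examples use at least $n$ constraints, and we have not determined the exponent when the number of constraints is small compared with $n$. We also do not know whether the order $k^{\lceil n/2\rceil}$ can persist on one fixed problem when the surrogates are cubic polyharmonic splines.

## References

1. Alimo, R., Beyhaghi, P., Bewley, T.R.: Delaunay-based derivative-free optimization via global surrogates. Part III: nonconvex constraints. J. Glob. Optim. **77**, 743–776 (2020)
2. Amenta, N., Attali, D., Devillers, O.: A tight bound for the Delaunay triangulation of points on a polyhedron. Discrete Comput. Geom. **48**, 19–38 (2012)
3. Beyhaghi, P., Bewley, T.R.: Delaunay-based derivative-free optimization via global surrogates, part II: convex constraints. J. Glob. Optim. **66**, 383–415 (2016)
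4. Beyhaghi, P., Cavaglieri, D., Bewley, T.: Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints. J. Glob. Optim. **66**, 331–382 (2016)
5. Chang, T.H.: Computing the Delaunay graph in high dimensions. arXiv:2611.39160 (2026)
6. Chang, T.H., Watson, L.T., Lux, T.C.H., Butt, A.R., Cameron, K.W., Hong, Y.: Algorithm 1012: DELAUNAYSPARSE: interpolation via a sparse subset of the Delaunay triangulation in medium to high dimensions. ACM Trans. Math. Softw. **46**(4) (2020)
7. Dwyer, R.A.: Higher-dimensional Voronoi diagrams in linear expected time. Discrete Comput. Geom. **6**, 343–367 (1991)
8. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. **1**, 25–44 (1986)
9. Erickson, J.: Nice point sets can have nasty Delaunay triangulations. Discrete Comput. Geom. **30**, 109–132 (2003)
10. Gramacy, R.B., Sauer, A., Wycoff, N.: Triangulation candidates for Bayesian optimization. In: Advances in Neural Information Processing Systems 35 (2022)
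11. Klee, V.: On the complexity of $d$-dimensional Voronoi diagrams. Arch. Math. **34**, 75–80 (1980)
12. Miller, G.L., Talmor, D., Teng, S.-H., Walkington, N.: A Delaunay based numerical method for three dimensions: generation, formulation, and partition. In: Proceedings of the 27th ACM Symposium on Theory of Computing, pp. 683–692 (1995)
13. Seidel, R.: Exact upper bounds for the number of faces in $d$-dimensional Voronoi diagrams. In: Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift, pp. 517–529. AMS (1991)
14. Stanley, R.P.: The upper bound conjecture and Cohen–Macaulay rings. Stud. Appl. Math. **54**, 135–142 (1975)
15. Vinod, A.P., Israel, A., Topcu, U.: Constrained, global optimization of functions with Lipschitz continuous gradients. arXiv:2011.08997 (2020)
16. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
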